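# A DISCREPANCY PRINCIPLE FOR SIMPLIFIED REGULARIZATION OF MONOTONE EQUATIONS IN HILBERT SCALES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

George and Nair (2003) proposed a discrepancy principle for the simplified regularization $Ax+\alpha L^sx=\tilde y$, where $A$ is positive, self-adjoint and smoothing of order $a$ in the Hilbert scale generated by $L$. They stated the optimal order for solutions of smoothness $t\le s$. We give a different principle, which applies to every monotone operator $F$, linear or not, that is defined on the whole space and satisfies $\|F(x)-F(x')\|\asymp\|x-x'\|_{-a}$ for all $x,x'$. No symmetry, coercivity or differentiability is required. For $a,s>0$ it yields the optimal order $\delta^{t/(t+a)}$ for $0<t<s+a/2$, and for $0<t\le s+a$ if $F$ is a gradient. Linear examples show that, for these two classes of operators, no parameter choice can enlarge either range. If $F$ is linear or a gradient, the principle is also quasi-optimal for each individual solution.

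2020 Mathematics Subject Classification: 65J20, 65J15, 47A52, 47J06, 47H05

## 1. Introduction

Simplified, or Lavrentiev, regularization is a standard method for an ill-posed equation
$$F(x)=y \tag{1.1}$$
with a monotone operator $F$ on a Hilbert space. Let $\hat x$ be the solution, and let $\tilde y$ be data with $\|y-\tilde y\|\le\delta$. In the Hilbert scale $\{H_t\}$ generated by an operator $L$, the regularized solution $\tilde x_\alpha$ is defined by
$$F(\tilde x_\alpha)+\alpha L^s\tilde x_\alpha=\tilde y,\qquad \alpha>0. \tag{1.2}$$
The use of Hilbert scales goes back to Natterer's work [13] on Tikhonov regularization. If $F$ is smoothing of order $a$ and $\hat x\in H_t$, the optimal order of the error is $\delta^{t/(t+a)}$. One wants to attain it without knowing $t$.

For positive self-adjoint linear operators, George and Nair [4] obtained this order for $0<t\le s+a$ with an a priori choice of $\alpha$. Their bound can be made adaptive by the balancing principle [15], given the constant in the stability estimate. In [5] they introduced a discrepancy principle and stated the optimal order for $0<t\le s$. That principle uses fractional powers of $L^{-s/2}AL^{-s/2}$, and its threshold depends on the constants linking $A$ to the scale. Janno and Tautenhahn [8] proved optimal bounds for a priori choices, and for Morozov's principle when $t\le s$, with extensions to nonlinear problems. Further nonlinear variants are studied in [3, 6, 9]. To our knowledge, the existing analyses need structure beyond monotonicity and a norm equivalence, such as self-adjointness of the operator or its derivative, or a lower bound for its quadratic form. The integration operator has neither property.

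For $s=0$, non-self-adjoint linear operators are well understood. The rule of Raus (see [12]) is quasi-optimal [17, 16]. Under adjoint source conditions there is a threshold at the exponent $1/2$, beyond which the rate $\delta^{1/3}$ is obtained [18, 14]. For $s>0$ the situation is different, because $F$ and $L^s$ do not commute. Monotonicity alone bounds the propagated noise by $\delta/\alpha$, whereas the optimal order needs $\delta\alpha^{-a/(s+a)}$.

In this paper we prove the latter bound for all monotone operators satisfying the global two-sided condition (2.4) below, and we build a discrepancy principle on it. The principle works with any threshold $c\delta$, $c>1$. It uses $a$, but not $t$ or the constants in (2.4). Under these assumptions we show the following.

* The optimal order holds for $0<t<s+a/2$, and for $0<t\le s+a$ if $F$ is a gradient (Theorem 4.2). The second case contains the setting of [5].
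* If $F$ is linear or a gradient, an oracle inequality holds for every $\hat x$ (Theorem 4.3).
* Both ranges are best possible for their classes of operators. So are the rates of Theorem 4.2 for general $F$ and $t\ge s+a/2$, including a logarithmic factor at $t=s+a/2$ (Theorem 4.4).

A closing remark shows that a change of principle is necessary: the principle of [5] does not in general give more than $\delta^{2/3}$.

## 2. Preliminaries

Let $H$ be a real Hilbert space. A complex space is covered by taking the real part of its inner product. Let $L$ be self-adjoint with $\langle Lx,x\rangle\ge\|x\|^2$ on its domain. Put $\|x\|_t=\|L^tx\|$, and $H_t=D(L^t)$ for $t\geq0$. For $\lambda>0$, let $P_\lambda$ be the spectral projection of $L$ for $(0,\lambda]$, and let $Q_\lambda=I-P_\lambda$. Note that $P_\lambda=0$ for $\lambda<1$.

Fix $a,s>0$ and $0<c_1\le c_2$. Throughout, $F:H\to H$ satisfies, for all $x,x'\in H$,
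$$\langle F(x)-F(x'),x-x'\rangle\ge0, \tag{2.3}$$
$$c_1\|x-x'\|_{-a}\le\|F(x)-F(x')\|\le c_2\|x-x'\|_{-a}, \tag{2.4}$$
and $y=F(\hat x)$. For linear $F$, (2.4) is the condition of [5]. With $x'=\hat x$ fixed, it was used for Tikhonov regularization by Hofmann and Mathé [7].

We treat two cases in parallel.

* **Case (M).** Nothing more is assumed, and $\theta:=1/2$.
* **Case (G).** $F$ is the gradient of a convex functional, and $\theta:=1$. Positive self-adjoint linear operators belong to this case.

In both cases we put $\sigma:=s+\theta a$.

As an example, let $(Vx)(\tau)=\int_0^\tau x$ on $L^2(0,1)$ and $L=(V^*V)^{-1/2}$. Then $\|Vx\|=\|x\|_{-1}$, while $\langle Vx,x\rangle=\frac12(\int_0^1x)^2$ vanishes on a hyperplane. Since $\|V\|=2/\pi$, the operators
$$Vx,\qquad Vx+V^*\max\{Vx,0\},\qquad L^{-1}x+V^*\max\{Vx,0\}$$
all satisfy (2.3) and (2.4) with $a=1$, $c_1=1-2/\pi$ and $c_2=1+2/\pi$. The last two are not differentiable at $0$, and the last one is a gradient.

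The sum of a maximal monotone operator and an everywhere defined Lipschitz monotone operator is maximal monotone. Adding a positive multiple of $I$ to it gives a bijection of its domain onto $H$ (see [2, Chapter II]). Applied to $F+\alpha(L^s-I)$, this shows that (1.2) has a unique solution $\tilde x_\alpha\in H_s$. We write $x_\alpha$ for the solution with exact data, and $\xi:=\tilde y-y$.

The letters $\alpha,\beta,\lambda$ are always related by
$$\alpha=\lambda^{-(s+a)},\qquad \beta=\lambda^{-a}=\alpha^{a/(s+a)}. \tag{2.5}$$
Constants $C$ depend only on $a,s,c_1,c_2$, and from Section 3 on also on the parameters $c,q$ of the discrepancy principle.

Our first lemma takes the place of self-adjointness.

**LEMMA 2.1.** *Let $x,x'\in H$, $u=x-x'$, $r=F(x)-F(x')$ and $\nu>0$. Then*
$$\|Q_\nu r\|\le c_2\nu^{-a}\|u\|+2\big(c_2\nu^{-a}\langle r,u\rangle\big)^{1/2}.$$

*Proof.* Put $b=c_2\nu^{-a}$. Let $w$ be a unit vector in the range of $Q_\nu$, let $\tau>0$, and put $r_\tau=F(x'+\tau w)-F(x')$. By (2.4), $\|r_\tau\|\le b\tau$. By (2.3), $\langle r-r_\tau,u-\tau w\rangle\ge0$. Hence
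$$\langle r,w\rangle\le\tau^{-1}\langle r,u\rangle+b\|u\|+b\tau .$$
Take the infimum over $\tau$ and the supremum over $w$. $\square$

For $f\in H$ define the norm $|f|_\lambda:=\|P_\lambda f\|+\lambda^{s/2}\|Q_\lambda f\|_{-s/2}$. It satisfies
$$|f|_\lambda\le2\|f\|,\qquad |Q_{N\lambda}f|_\lambda\le N^{-s/2}\|f\|\quad(N\ge1). \tag{2.6}$$
The following stability estimate is the basis of the paper.

**PROPOSITION 2.2.** *Let $x,x'\in H_s$, $u=x-x'$, $r=F(x)-F(x')$ and $f=r+\alpha L^su$. Then*
$$\|r\|+\beta\|u\|\le C|f|_\lambda .$$

*Proof.* Put
$$m=|f|_\lambda,\qquad X=\beta\|u\|,\qquad Y=\beta\lambda^{-s/2}\|u\|_{s/2},\qquad Z=(\beta\langle r,u\rangle)^{1/2}.$$
Since $\alpha=\beta\lambda^{-s}$, we have
$$Z^2+Y^2=\beta\langle P_\lambda f,u\rangle+\beta\langle Q_\lambda f,u\rangle\le m(X+Y).$$
Using $2mY\le m^2+Y^2$, we see that $m$, $Y$ and $Z$ are all at most $W:=(2mX+m^2)^{1/2}$.

Define $K>1$ by $c_2K^{-a}=c_1/2$, and let $\nu=K\lambda$. The identity $r=f-\alpha L^su$ and Lemma 2.1 give, respectively,
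$$\|P_\nu r\|\le K^{s/2}(m+Y),\qquad \|Q_\nu r\|\le\tfrac{c_1}2X+\sqrt{2c_1}\,Z .$$
Thus $\|r\|\le\frac{c_1}2X+CW$. The lower bound in (2.4) now gives
$$X\le\beta\|P_\lambda u\|+\beta\|Q_\lambda u\|\le\|u\|_{-a}+Y\le c_1^{-1}\|r\|+Y\le\tfrac12X+CW .$$
Hence $X^2\le C(2mX+m^2)$, so $X\le Cm$. It follows that $W\le Cm$ and $\|r\|\le Cm$. $\square$

For $p\in H$, let $J(p)$ be the solution $z$ of $F(z)+\beta(z-p)=y$. Then $J(\hat x)=\hat x$. If $u=J(p+h)-J(p)$ and $r=F(J(p+h))-F(J(p))$, then $r+\beta u=\beta h$. Since $\langle r,u\rangle\ge0$, this implies $\|r\|\le\beta\|h\|$ and $\|u\|\le\|h\|$. It also gives
$$\|u\|_{-a}\le c_1^{-1}\beta\|h\|,\qquad \|u\|^2+\lambda^a\langle r,u\rangle=\langle h,u\rangle . \tag{2.7}$$

**LEMMA 2.3.** *In case (G), for all $x,x',p\in H$ and $h\in H_a$,*
$$\|F(x)-F(x')\|_a\le c_2\|x-x'\|,\qquad \|J(p+h)-J(p)\|\le c_1^{-1}\beta\|h\|_a .$$

*Proof.* Let $G=\nabla\psi$ be continuous and let $h,w\in H$. Suppose that $|\langle G(p+\tau w)-G(p),h\rangle|\le k\tau$ for all $p\in H$ and $\tau>0$. We have
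$$\psi(p+h+\tau w)-\psi(p+h)-\psi(p+\tau w)+\psi(p)=\int_0^1\langle G(p+\zeta h+\tau w)-G(p+\zeta h),h\rangle\,d\zeta .$$
Dividing by $\tau$ and letting $\tau\to0$, we get $|\langle G(p+h)-G(p),w\rangle|\le k$.

For $G=F$, (2.4) allows $k=c_2\|w\|_{-a}\|h\|$. As $w$ is arbitrary, $F(p+h)-F(p)$ lies in $H_a$ and satisfies the first bound.

If $F=\nabla\phi$, then $J$ is the proximal map of $\beta^{-1}(\phi-\langle y,\cdot\rangle)$. Proximal maps are continuous gradients [11]. For $G=J$, (2.7) allows $k=c_1^{-1}\beta\|w\|\|h\|_a$, which gives the second bound. $\square$

We measure errors in the metric
$$d_\lambda(x,x'):=\|x-x'\|+\lambda^a\sup_{\nu\ge\lambda}(\nu/\lambda)^{\theta a}\|Q_\nu(F(x)-F(x'))\| .$$
Its second term will be needed for the a posteriori estimate. Let $u,r$ be as in Lemma 2.1. That lemma and Lemma 2.3 give
$$d_\lambda(x,x')\le\begin{cases}C\big(\|u\|^2+\lambda^a\langle r,u\rangle\big)^{1/2}&\text{in case (M)},\\ (1+c_2)\|u\|&\text{in case (G)}.\end{cases} \tag{2.8}$$
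In both cases, therefore,
$$d_\lambda(x,x')\le C(\|u\|+\lambda^a\|r\|). \tag{2.9}$$
Moreover,
$$d_\lambda(J(p+h),J(p))\le C\big(\lambda^{-a}\|h\|_a\big)^\theta\|h\|^{1-\theta},\qquad p\in H,\ h\in H_a. \tag{2.10}$$
In case (M) this follows from (2.8), (2.7) and $\langle h,u\rangle\le\|h\|_a\|u\|_{-a}$. In case (G) it follows from (2.8) and Lemma 2.3.

The smoothness of an arbitrary $\hat x\in H$ is measured by
$$\omega(\lambda):=\begin{cases}\displaystyle\sigma\int_0^1\tau^{\sigma-1}\|Q_{\tau\lambda}\hat x\|\,d\tau=\sigma\lambda^{-\sigma}\int_0^\lambda\mu^{\sigma-1}\|Q_\mu\hat x\|\,d\mu&\text{in case (M)},\\[2mm] \|\min\{1,(L/\lambda)^\sigma\}\hat x\|&\text{in case (G)}.\end{cases}$$
Directly from the definition,
$$\|Q_\lambda\hat x\|\le\omega(\lambda)\le\|\hat x\|,\qquad(\lambda/\nu)^\sigma\omega(\lambda)\le\omega(\nu)\le\omega(\lambda)\quad(\nu\ge\lambda). \tag{2.11}$$
By dominated convergence, $\omega(\lambda)\to0$ as $\lambda\to\infty$. For the noise we put $\gamma:=\frac12\min\{a,s\}$ and
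$$\eta_N(\lambda):=\|(P_{N\lambda}-P_{\lambda/N})\xi\|+N^{-\gamma}\delta,\qquad N\ge1 .$$
In particular, $\eta_1(\lambda)=\delta$.

**THEOREM 2.4.** *Let $\hat x\in H$, $\delta\ge0$ and $\|\xi\|\le\delta$. For all $\alpha>0$ and $N\ge1$,*
$$\|\tilde x_\alpha-\hat x\|\le d_\lambda(\tilde x_\alpha,\hat x)\le C\big(\omega(\lambda)+\lambda^a\eta_N(\lambda)\big).$$

*Proof.* We compare $\tilde x_\alpha$ with a smooth auxiliary element, as is done for Tikhonov regularization in [7]. Put $E=\omega(\lambda)+\lambda^a\eta_N(\lambda)$ and
$$h=(L/\lambda)^sP_\lambda\hat x,\qquad z=J(\hat x-h+\lambda^aP_{\lambda/N}\xi),\qquad v=z-\hat x .$$
We bound the distances along the chain $\hat x,\ J(\hat x-h),\ z,\ P_\lambda z,\ \tilde x_\alpha$.

First, $d_\lambda(J(\hat x-h),\hat x)\le C\omega(\lambda)$. In case (G) this follows from (2.10), because $\lambda^{-a}\|h\|_a\le\omega(\lambda)$. In case (M) we telescope, in the manner of nonlinear interpolation [19]. Write $h$ as the finite sum of the elements $h_j=(P_{2^{-j}\lambda}-P_{2^{-j-1}\lambda})h$, $j\ge0$. They satisfy
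$$\lambda^{-a}\|h_j\|_a\le2^{-ja}\|h_j\|,\qquad\|h_j\|\le2^{-js}\|Q_{2^{-j-1}\lambda}\hat x\| .$$
Subtract them from $\hat x$ one at a time and apply (2.10) at each step. This gives
$$d_\lambda(J(\hat x-h),\hat x)\le C\sum_{j\ge0}2^{-j\sigma}\|Q_{2^{-j-1}\lambda}\hat x\|\le C\omega(\lambda).$$
For the last inequality, compare the $j$th term with the part of the integral defining $\omega$ over $2^{-j-2}\le\tau\le2^{-j-1}$.

Next, (2.10) gives $d_\lambda(z,J(\hat x-h))\le CN^{-\theta a}\lambda^a\delta$. Since $\theta a\ge\gamma$, we obtain $\|v\|\le d_\lambda(z,\hat x)\le CE$. By (2.11) and (2.4), it follows that
$$\|Q_\lambda z\|\le\|Q_\lambda\hat x\|+\|v\|\le CE,\qquad\|F(z)-F(P_\lambda z)\|\le c_2\beta\|Q_\lambda z\|\le C\beta E .$$
Hence $d_\lambda(P_\lambda z,z)\le CE$ by (2.9).

Finally, the equation defining $z$ reads $\tilde y=F(z)+\beta v+\alpha L^sP_\lambda\hat x+Q_{\lambda/N}\xi$. Therefore
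$$f:=\tilde y-F(P_\lambda z)-\alpha L^sP_\lambda z=F(z)-F(P_\lambda z)+(\beta I-\alpha L^sP_\lambda)v+Q_{\lambda/N}\xi .$$
Here $\|\beta I-\alpha L^sP_\lambda\|\le\beta$ and $Q_{\lambda/N}=(P_{N\lambda}-P_{\lambda/N})+Q_{N\lambda}$. So (2.6) yields $|f|_\lambda\le C\beta E$. Proposition 2.2, with $x=\tilde x_\alpha$ and $x'=P_\lambda z$, and (2.9) give $d_\lambda(\tilde x_\alpha,P_\lambda z)\le CE$. The triangle inequality completes the proof. $\square$

## 3. The Discrepancy Principle

From now on $\delta>0$ and $\|y-\tilde y\|\le\delta$. With $\beta=\alpha^{a/(s+a)}$, let $z_\alpha$ be the solution of
$$F(z_\alpha)+\beta(z_\alpha-\tilde x_\alpha)=\tilde y,$$
and define
$$\Psi(\alpha,\tilde y):=\|F(z_\alpha)-\tilde y\|=\beta\|z_\alpha-\tilde x_\alpha\| . \tag{3.12}$$
For a linear operator $F=A$,
$$\Psi(\alpha,\tilde y)=\|\beta(A+\beta I)^{-1}(A\tilde x_\alpha-\tilde y)\| .$$
For $s=0$ this would be the functional in the rule of Raus. For $s>0$, the second step uses the penalty $I$ in place of $L^s$, and the parameter $\beta$ in place of $\alpha$.

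Fix any $c>1$ and $0<q<1$. Searching along a geometric sequence, as in [1], we choose
$$\alpha_*:=\max\{q^k:\ k=0,1,2,\dots,\ \ \Psi(q^k,\tilde y)\le c\delta\}. \tag{3.13}$$
The rule is the same in cases (M) and (G). We write $\lambda_*=\alpha_*^{-1/(s+a)}$.

**LEMMA 3.1.** *For all $\alpha>0$, $\ \Psi(\alpha,\tilde y)\le\delta+\beta\|\tilde x_\alpha-\hat x\|$.*

*Proof.* Let $g=F(z_\alpha)-\tilde y$ and $e=\tilde x_\alpha-\hat x$. Then $F(z_\alpha)-F(\hat x)=g+\xi$ and $\beta(z_\alpha-\hat x)=\beta e-g$. By (2.3), $\langle g+\xi,g-\beta e\rangle\le0$, that is, $\|2g+\xi-\beta e\|\le\|\xi+\beta e\|$. Hence $\|g\|\le\|\xi\|+\beta\|e\|$. $\square$

The constant in Theorem 2.4 may be large. Any $c>1$ is nevertheless admissible, because the noise cannot be large on many disjoint spectral intervals.

**THEOREM 3.2.** *The parameter $\alpha_*$ exists. There is a constant $C_1\ge1$ such that $\lambda_*\le C_1\bar\lambda$ whenever $\bar\lambda\ge1$ and $\omega(\bar\lambda)\le\bar\lambda^a\delta$.*

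*Proof.* Such numbers $\bar\lambda$ exist, since $\omega$ is bounded. Fix one. As $\omega$ is non-increasing, $\lambda^{-a}\omega(\lambda)\le N^{-a}\delta$ for $\lambda\ge N\bar\lambda$. For these $\lambda$, Lemma 3.1 and Theorem 2.4 give
$$\Psi(\alpha,\tilde y)\le\delta+C_0\big(2N^{-\gamma}\delta+\|(P_{N\lambda}-P_{\lambda/N})\xi\|\big), \tag{3.14}$$
where $C_0$ is the constant of Theorem 2.4.

Choose $N\geq1$ and an integer $n\geq1$ with $C_0(2N^{-\gamma}+n^{-1/2})\le c-1$. Put $\kappa=q^{-1/(s+a)}$, so that $\alpha=q^k$ corresponds to $\lambda=\kappa^k$. Choose an integer $m\ge1$ with $\kappa^m\ge N^2$, and let $k_0$ be the least integer with $\kappa^{k_0}\ge N\bar\lambda$.

The $n$ intervals $(\kappa^k/N,N\kappa^k]$ with $k=k_0+im$, $0\le i<n$, are disjoint. So for at least one of these $k$,
$$\|(P_{N\kappa^k}-P_{\kappa^k/N})\xi\|\le n^{-1/2}\delta .$$
For this $k$, (3.14) gives $\Psi(q^k,\tilde y)\le c\delta$. Thus $\alpha_*$ exists, and $\lambda_*\le\kappa^k\le\kappa^{nm}N\bar\lambda$. $\square$

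## 4. Error Estimates

Theorem 3.2 shows that $\alpha_*$ is not too small. The next lemma shows that stopping at a large value does no harm.

**LEMMA 4.1.** *If $\Psi(\alpha,\tilde y)\le c\delta$, then*
$$\|\tilde x_\alpha-\hat x\|\le C\big(\omega(\nu)+\nu^a\delta\big)\qquad\text{for all }\nu\ge\lambda .$$

*Proof.* By (3.12),
$$\|\tilde x_\alpha-z_\alpha\|\le c\lambda^a\delta,\qquad\|F(z_\alpha)-y\|\le(c+1)\delta . \tag{4.15}$$
Together with (2.4), this gives
$$\|P_\nu(\tilde x_\alpha-\hat x)\|\le\|\tilde x_\alpha-z_\alpha\|+\nu^a\|z_\alpha-\hat x\|_{-a}\le C\nu^a\delta .$$
By (1.2), $\alpha L^s\tilde x_\alpha=\xi-(F(\tilde x_\alpha)-F(\hat x))$. Hence
$$\|Q_\nu\tilde x_\alpha\|\le(\lambda/\nu)^s\lambda^a\big(\delta+\|Q_\nu(F(\tilde x_\alpha)-F(\hat x))\|\big)\le\lambda^a\delta+(\lambda/\nu)^\sigma d_\lambda(\tilde x_\alpha,\hat x).$$
By Theorem 2.4 with $N=1$ and by (2.11), the right-hand side is at most $C(\omega(\nu)+\nu^a\delta)$. Finally, $\|Q_\nu\hat x\|\le\omega(\nu)$. $\square$

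We can now prove the main result. Let $M_{\rho,t}:=\{x\in H_t:\|x\|_t\le\rho\}$. Constants $C_t$ may also depend on $t$.

**THEOREM 4.2.** *Let $F$ satisfy (2.3) and (2.4), and let $\alpha_*$ be chosen by (3.13). For every $\hat x\in H$,*
$$\|\tilde x_{\alpha_*}-\hat x\|\le C\inf_{\lambda\ge1}\big(\omega(\lambda)+\lambda^a\delta\big). \tag{4.16}$$
*In particular, $\tilde x_{\alpha_*}\to\hat x$ as $\delta\to0$. If $\hat x\in M_{\rho,t}$ and $\varepsilon:=\delta/\rho\le1$, the following bounds hold.*

*(i) If $0<t<s+a/2$, or if $F$ is a gradient and $0<t\le s+a$, then*
$$\|\tilde x_{\alpha_*}-\hat x\|\le C_t\,\rho^{\frac a{t+a}}\delta^{\frac t{t+a}} .$$

*(ii) If $t=s+a/2$, then*
$$\|\tilde x_{\alpha_*}-\hat x\|\le C\rho\,\varepsilon^{\frac{2s+a}{2s+3a}}\big(1+\log(1/\varepsilon)\big)^{\frac a{2s+3a}} .$$

*(iii) If $t>s+a/2$, then*
$$\|\tilde x_{\alpha_*}-\hat x\|\le C_t\,\rho\,\varepsilon^{\frac{2s+a}{2s+3a}} .$$

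*Proof.* Fix $\mu\ge1$. Put $E=\omega(\mu)+\mu^a\delta$ and $\bar\lambda=(E/\delta)^{1/a}\ge\mu$. Then $\omega(\bar\lambda)\le E=\bar\lambda^a\delta$, so $\lambda_*\le\nu:=C_1\bar\lambda$ by Theorem 3.2. Lemma 4.1 bounds the error by $C(\omega(\nu)+\nu^a\delta)\le CE$. This proves (4.16). Convergence follows because $\omega(\lambda)\to0$.

Now let $\hat x\in M_{\rho,t}$. In case (G) with $t\le\sigma$, the inequality $\min\{1,\tau^\sigma\}\le\tau^t$ gives $\omega(\lambda)\le\rho\lambda^{-t}$. In case (M) with $t\ne\sigma$, the inequality $\|Q_\mu\hat x\|\le\rho\min\{1,\mu^{-t}\}$ gives $\omega(\lambda)\le C_t\rho\lambda^{-\min\{t,\sigma\}}$. Taking $\lambda^{\min\{t,\sigma\}+a}=1/\varepsilon$ in (4.16) proves (i) and (iii).

In case (M) with $t=\sigma$, Fubini's theorem gives
$$\int_0^\infty\mu^{2\sigma-1}\|Q_\mu\hat x\|^2\,d\mu=\frac{\|\hat x\|_\sigma^2}{2\sigma}.$$
The Cauchy–Schwarz inequality on $[1,\lambda]$ then yields $\omega(\lambda)\le C\rho\lambda^{-\sigma}(1+\log\lambda)^{1/2}$ for $\lambda\ge1$. Taking $\lambda^{\sigma+a}=\varepsilon^{-1}(1+\log(1/\varepsilon))^{1/2}$ proves (ii). $\square$

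For linear operators and for gradients, $\omega$ can be replaced by the true error for exact data. This property is called weak quasi-optimality in [16]. For linear operators and $s=0$ it was proved in [17].

**THEOREM 4.3.** *Under the assumptions of Theorem 4.2, suppose that $F$ is linear or a gradient. Then, for every $\hat x\in H$,*
$$\|\tilde x_{\alpha_*}-\hat x\|\le C\inf_{0<\alpha\le1}\big(\|x_\alpha-\hat x\|+\alpha^{-\frac a{s+a}}\delta\big).$$

*Proof.* Let $F$ be a gradient. Since $\alpha L^sx_\alpha=F(\hat x)-F(x_\alpha)$, Lemma 2.3 gives $\alpha\|x_\alpha\|_{s+a}\le c_2\|x_\alpha-\hat x\|$. Hence, in case (G),
$$\omega(\lambda)\le\|\hat x-x_\alpha\|+\alpha\|x_\alpha\|_{s+a}\le(1+c_2)\|x_\alpha-\hat x\|,$$
and (4.16) proves the claim.

Let $F=A$ be linear. Put $S_\alpha=(A+\alpha L^s)^{-1}$ and $T_\alpha=I-S_\alpha A$. Then
$$\hat x-x_\alpha=T_\alpha\hat x,\qquad \tilde x_\alpha-\hat x=-T_\alpha\hat x+S_\alpha\xi .$$
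We apply, in turn, Proposition 2.2, Theorem 2.4 with $\delta=0$, and Theorem 2.4 with the solution $0$. They give
$$\|S_\alpha\|\le C\lambda^a,\qquad\|T_\alpha\|\le C,\qquad\|S_\alpha\xi\|\le C\lambda^a\eta_N(\lambda). \tag{4.17}$$
Multiplying $T_\alpha$ on either side by $L^{-s}A+\alpha I$ shows that $T_\alpha=\alpha(L^{-s}A+\alpha I)^{-1}$. So these operators commute, and
$$T_{\alpha'}=\Big(\frac{\alpha'}\alpha I+\Big(1-\frac{\alpha'}\alpha\Big)T_{\alpha'}\Big)T_\alpha .$$
Therefore the non-increasing function $\omega_0(\lambda):=\sup_{0<\alpha'\le\alpha}\|T_{\alpha'}\hat x\|$ satisfies $\omega_0(\lambda)\le C\|x_\alpha-\hat x\|$. It suffices to prove (4.16) with $\omega_0$ in place of $\omega$. For this we need Theorem 3.2 and Lemma 4.1 with $\omega_0$.

By (4.17), $\|\tilde x_\alpha-\hat x\|\le\omega_0(\lambda)+C\lambda^a\eta_N(\lambda)$. The proof of Theorem 3.2 used only an estimate of this form and the fact that $\omega$ is bounded and non-increasing. So it applies to $\omega_0$.

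For Lemma 4.1, let $\Psi(\alpha,\tilde y)\le c\delta$, $\nu\ge\lambda$ and $\alpha'=\nu^{-(s+a)}$. Applying $I=T_{\alpha'}+S_{\alpha'}A$ to the error gives
$$\tilde x_\alpha-\hat x=-T_\alpha T_{\alpha'}\hat x+T_{\alpha'}S_\alpha\xi+(I-T_{\alpha'})(\tilde x_\alpha-z_\alpha)+S_{\alpha'}(Az_\alpha-y).$$
By (4.15) and (4.17), the right-hand side has norm at most $C(\omega_0(\nu)+\nu^a\delta)$. $\square$

We next show that the limits in Theorem 4.2 belong to the method (1.2), whatever the parameter choice. Let $H=\ell^2$, with orthonormal basis $\varphi_0,\varphi_1,\dots$, and let $L\varphi_j=4^{j/a}\varphi_j$. Note that $\varphi_0\in M_{1,t}$ for every $t>0$. Put
$$\mathcal E(\hat x,\delta):=\sup_{\|\tilde y-y\|\le\delta}\ \inf_{\alpha>0}\|\tilde x_\alpha-\hat x\| .$$

**THEOREM 4.4.** *Let $a,s>0$. There are a linear operator $A$ on $\ell^2$ satisfying (2.3) and (2.4) and a constant $b>0$ such that, for all sufficiently small $\delta$,*
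$$\mathcal E(\varphi_0,\delta)\ge b\,\delta^{\frac{2s+a}{2s+3a}},\qquad \sup_{\hat x\in M_{1,s+a/2}}\mathcal E(\hat x,\delta)\ge b\,\delta^{\frac{2s+a}{2s+3a}}\big(\log(1/\delta)\big)^{\frac a{2s+3a}} .$$
*For the positive self-adjoint operator $A=L^{-a}$ one has, likewise, $\mathcal E(\varphi_0,\delta)\ge b\,\delta^{\frac{s+a}{s+2a}}$.*

*Proof.* Let $A$ be any linear operator satisfying (2.3) and (2.4). Let $0\ne w\in H_s$ with $\langle\hat x,L^sw\rangle\ge0$, and take $\tilde y=y-\delta w/\|w\|$. Testing (1.2) with $w$ gives
$$\langle\hat x-\tilde x_\alpha,\ A^*w+\alpha L^sw\rangle=\delta\|w\|+\alpha\langle\hat x,L^sw\rangle$$
for every $\alpha>0$. Since $\|A^*w+\alpha L^sw\|\le\|A^*w\|+\alpha\|L^sw\|$, it follows that
$$\mathcal E(\hat x,\delta)\ge\min\Big\{\frac{\delta\|w\|}{\|A^*w\|},\ \frac{\langle\hat x,L^sw\rangle}{\|L^sw\|}\Big\}. \tag{4.18}$$
Below, $\nu=4^{n/a}$ with an integer $n\ge1$. These numbers form a geometric sequence, so any large value can be matched up to a fixed factor.

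For $A=L^{-a}$, take $\hat x=\varphi_0$ and $w=\varphi_n+\nu^{-a}\varphi_0$. The minimum in (4.18) is at least $2^{-1/2}\min\{\delta\nu^a,\nu^{-s-a}\}$. Choosing $\nu^{s+2a}\asymp1/\delta$ proves the last assertion.

The other example is in the spirit of McIntosh's counterexample [10] on square roots of accretive operators. Define
$$(Ax)_j=4^{-j}x_j+2\sum_{k<j}(-2)^{-j-k}x_k .$$
Then $\langle Ax,x\rangle=\big(\sum_j(-2)^{-j}x_j\big)^2\ge0$. If $B$ is the shift $\varphi_j\mapsto\varphi_{j+1}$, then
$$A=\Big(I+2\sum_{i\ge1}(-B/2)^i\Big)L^{-a}=(I-B/2)(I+B/2)^{-1}L^{-a}.$$
So (2.4) holds with $c_1=1/3$ and $c_2=3$.

Take $w=\sum_{j<n}2^j\varphi_j+2^{n-1}\varphi_n$. For $k<n$,
$$(A^*w)_k=2^{-k}\Big(1+2\sum_{i=1}^{n-k-1}(-1)^i+(-1)^{n-k}\Big)=0,$$
and thus $A^*w=2^{-n-1}\varphi_n$. Also $2^{n-1}\le\|w\|\le2^n$. With $\sigma=s+a/2$, we obtain
$$\frac{\|w\|}{\|A^*w\|}\ge\nu^a,\qquad\|L^sw\|\le\nu^\sigma,\qquad\langle\varphi_j,L^sw\rangle=4^{j\sigma/a}\quad(j<n).$$

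For $\hat x=\varphi_0$, (4.18) gives $\mathcal E(\hat x,\delta)\ge\min\{\delta\nu^a,\nu^{-\sigma}\}$. Choosing $\nu^{\sigma+a}\asymp1/\delta$ proves the first bound.

For $\hat x=n^{-1/2}\sum_{j<n}4^{-j\sigma/a}\varphi_j\in M_{1,\sigma}$, it gives $\mathcal E(\hat x,\delta)\ge\min\{\delta\nu^a,\sqrt n\,\nu^{-\sigma}\}$. Choose $\nu^{\sigma+a}\asymp\delta^{-1}(\log(1/\delta))^{1/2}$. Then $n\asymp\log(1/\delta)$, and the second bound follows. $\square$

**REMARK.** Even for self-adjoint operators, Theorem 4.2(i) is in general false for the principle of [5]. With $A_s=L^{-s/2}AL^{-s/2}$, $R_\alpha=(A_s+\alpha I)^{-1}$ and $v=A_s^{-s/(2s+2a)}L^{-s/2}\tilde y$, that principle is
$$\Phi(\alpha,\tilde y):=\frac{\alpha\|R_\alpha^{3/2}v\|^2}{\|R_\alpha^2v\|}=c\delta .$$
Take $A=L^{-a}$ on $\ell^2$ as above. Then $v=\tilde y$, and the condition on $c$ in [5] is $c>1$. Let $\hat x=\varphi_0$ and $\tilde y=\varphi_0+\delta\varphi_n$, where $n\ge1$ is so large that $g:=4^{-n(s+a)/a}\le\delta$. Put $p_0=\alpha/(1+\alpha)$ and $p_1=\alpha/(g+\alpha)$. Then $p_0\le\alpha$ and $p_0/p_1\le\alpha+\delta$, so
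$$\Phi(\alpha,\tilde y)=\frac{p_0^3+\delta^2p_1^3}{(p_0^4+\delta^2p_1^4)^{1/2}}\le\frac{p_0^3}{\delta p_1^2}+\delta\le\frac{(\alpha+\delta)^3}\delta+\delta .$$
Thus $\Phi(\alpha,\tilde y)=c\delta$ forces $\alpha\ge(c-1)^{1/3}\delta^{2/3}-\delta$. The error is at least $|\langle\hat x-\tilde x_\alpha,\varphi_0\rangle|=p_0$, and hence at least a positive multiple of $\delta^{2/3}$ for small $\delta$.

Consequently, the order $\delta^{t/(t+a)}$ stated in [5, Theorem 4.3] fails when $2a<t\le s$. For the same data, the principle (3.13) gives $O(\delta^{(s+a)/(s+2a)})$.

## References

[1] S. W. Anzengruber, B. Hofmann and P. Mathé, Regularization properties of the sequential discrepancy principle for Tikhonov regularization in Banach spaces, *Appl. Anal.* 93 (2014), 1382–1400.

[2] H. Brezis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, Amsterdam, 1973.

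[3] S. George and K. Kanagaraj, Derivative free regularization method for nonlinear ill-posed equations in Hilbert scales, *Comput. Methods Appl. Math.* 19 (2019), 765–778.

[4] S. George and M. T. Nair, Error bounds and parameter choice strategies for simplified regularization in Hilbert scales, *Integral Equations Operator Theory* 29 (1997), 231–242.

[5] S. George and M. T. Nair, An optimal order yielding discrepancy principle for simplified regularization of ill-posed problems in Hilbert scales, *Int. J. Math. Math. Sci.* 2003, 2487–2499.

[6] S. George, S. Pareth and M. Kunhanandan, Newton Lavrentiev regularization for ill-posed operator equations in Hilbert scales, *Appl. Math. Comput.* 219 (2013), 11191–11197.

[7] B. Hofmann and P. Mathé, Tikhonov regularization with oversmoothing penalty for non-linear ill-posed problems in Hilbert scales, *Inverse Problems* 34 (2018), 015007.

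[8] J. Janno and U. Tautenhahn, On Lavrentiev regularization for ill-posed problems in Hilbert scales, *Numer. Funct. Anal. Optim.* 24 (2003), 531–555.

[9] P. Mahale and A. Kumar, Simplified iterated Lavrentiev regularization in Hilbert scales, *Comput. Methods Appl. Math.* (2025), doi:10.1515/cmam-2023-0163.

[10] A. McIntosh, On the comparability of $A^{1/2}$ and $A^{*1/2}$, *Proc. Amer. Math. Soc.* 32 (1972), 430–434.

[11] J.-J. Moreau, Proximité et dualité dans un espace hilbertien, *Bull. Soc. Math. France* 93 (1965), 273–299.

[12] M. T. Nair and U. Tautenhahn, Lavrentiev regularization for linear ill-posed problems under general source conditions, *Z. Anal. Anwend.* 23 (2004), 167–185.

[13] F. Natterer, Error bounds for Tikhonov regularization in Hilbert scales, *Appl. Anal.* 18 (1984), 29–37.

[14] A. Neubauer, A note on optimal rates for Lavrentiev regularization with adjoint source conditions, *Electron. Trans. Numer. Anal.* 45 (2016), 420–423.

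[15] S. Pereverzev and E. Schock, On the adaptive selection of the parameter in regularization of ill-posed problems, *SIAM J. Numer. Anal.* 43 (2005), 2060–2076.

[16] R. Plato, Converse results, saturation and quasi-optimality for Lavrentiev regularization of accretive problems, arXiv:1607.04879.

[17] R. Plato and U. Hämarik, On pseudo-optimal parameter choices and stopping rules for regularization methods in Banach spaces, *Numer. Funct. Anal. Optim.* 17 (1996), 181–195.

[18] R. Plato, P. Mathé and B. Hofmann, Optimal rates for Lavrentiev regularization with adjoint source conditions, *Math. Comp.* 87 (2018), 785–801.

[19] L. Tartar, Interpolation non linéaire et régularité, *J. Funct. Anal.* 9 (1972), 469–489.
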